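\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bhV}{\widehat{\mathbf{V}}}\newcommand{\btV}{\widetilde{\mathbf{V}}}
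\newcommand{\btv}{\widetilde{\mathbf{v}}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cS}{\mathcal{S}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of Intra-Cell Zero Forcing: Worst-Case Bounds for Linear Precoder Design in Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much weighted sum rate a heterogeneous network can lose by using intra-cell zero forcing (block diagonalization) in place of general linear precoding. Each cell has $Q$ cooperating base stations, each with $M$ antennas and its own power budget, and each user has $N$ antennas. Users are selected optimally, both designs are coordinated across the cells, and power is not averaged over time slots. For $N=1$ we show that the worst-case ratio of the two optimal values is of order $\log^2(2Q)$, for every $M$. For $M\ge N\ge2$ it is of order $N[1+\log(MQ/N)+\log_+^2(Q/N)]$. In both cases the upper and lower bounds agree up to absolute constants. The upper bounds hold for all channels and noise levels and for any number of cells and users. The lower bounds already hold for the unweighted sum rate of one cell. The main tool is a restricted invertibility lemma in which every selected user contributes a whole subspace of nulling constraints.
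\end{abstract}

\section{Introduction}

In a heterogeneous network (HetNet), the base stations (BSs) of a cell can serve their users jointly, while different cells only coordinate their precoders. A common simplification is to cancel the interference inside each cell by zero forcing (ZF), which for multi-antenna users is called block diagonalization \cite{spencer,jzhang}. Once the users are selected, the ZF design of an isolated cell can be solved by convex optimization, even with a separate power budget for each BS or antenna \cite{wiesel,rzhang,huh10}.

Hong, Li and Liu \cite{hong} put intra-cell ZF and general linear precoding into one multi-cell problem and treat both by successive convex approximation (SCA). In their experiments ZF falls behind as users are added, which they attribute to the inter-cell interference of a dense network. Their ZF design takes the set of served users as given. This suggests a question about the two problems themselves. If the users are selected optimally, how large can the loss be, and which features of the network control it?

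Most comparisons of ZF with stronger schemes concern a limiting regime or a fading model. ZF with user selection is asymptotically optimal when the number of Rayleigh fading users grows \cite{yoo}. Its offset from dirty paper coding at high signal-to-noise ratio (SNR) is computed in \cite{lee}, and its large-system behavior in cooperative networks in \cite{huh12}. Block diagonalization is compared with receive combining under fading in \cite{bjornson}, and \cite{ng} improves on ZF by softening the nulling constraints. The closest guarantee we know that holds for every channel and SNR is that of Jindal and Goldsmith \cite{jindal}. In one cell with a sum-power constraint, serving only the best user loses at most a factor equal to the smaller of the number of transmit antennas and the number of users. This bound on the sum rate is linear in the size of the cell, and it covers neither per-BS budgets nor inter-cell interference.

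In this work we show that the worst-case loss is polylogarithmic in the number of transmit antennas, and we find its order when $M\ge N$. For single-antenna users it is $\log^2(2Q)$, so it is governed by the number of separate power budgets. With two or more receive antennas the loss is unbounded even for a single BS, as the number of its antennas grows. The number of cells, the number of users and the SNR do not appear in the bounds.

The proofs build on restricted invertibility, due to Bourgain and Tzafriri \cite{bt}, and on the barrier method of Spielman and Srivastava \cite{ss}. We also use randomized rounding \cite{rt} and a martingale analysis of randomized Gaussian elimination, an idea used for a different purpose in \cite{ks}.

Section \ref{secSys} gives the model and the main theorem. Section \ref{secSel} proves bounds in terms of the number of antennas, and Section \ref{secBS} refines them using the number of BSs. Section \ref{secLow} constructs the worst-case networks. The lemmas are proved in the Appendix.

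{\it Notations}: Logarithms are natural, and $\log_+x=\max\{0,\log x\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The principal submatrix of $\bA$ indexed by $\cS$ is $\bA_{\cS}$, and $\be_j$ is a standard basis vector. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

\section{System Model and Problem Formulation}\label{secSys}

\subsection{Problem Description}
We use the downlink model of \cite{hong}. There are $K$ cells, each with $Q$ BSs of $M$ antennas. Cell $k$ has a finite set $\cI_k$ of users with $N$ antennas each. The channel from cell $\ell$ to user $i$ is $\bH_i^\ell\in\mathbb{C}^{N\times MQ}$. User $i$ has a precoder $\bV_i\in\mathbb{C}^{MQ\times d}$, where $d\le\min\{M,N\}$. A superscript $q$ on a precoder or beam selects the $M$ rows belonging to BS $q$. For $i\in\cI_k$ the rate is
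\begin{align*}
R_i=\log\left|\bI+\bV_i^H(\bH_i^k)^H\bY_i^{-1}\bH_i^k\bV_i\right|,\qquad
\bY_i=\sigma^2\bI+\sum_{\ell=1}^K\sum_{j\in\cI_\ell\setminus\{i\}}\bH_i^\ell\bV_j\bV_j^H(\bH_i^\ell)^H .
\end{align*}
Given weights $w_i>0$ and budgets $\bar P_k^q>0$, the general linear design is
\begin{align}
u^*_{\rm lin}=\max\ \sum_i w_iR_i\quad{\rm s.t.}\quad \sum_{i\in\cI_k}\|\bV_i^q\|_F^2\le\bar P_k^q,\quad\forall\,k,q.\label{eqPower}
\end{align}
The ZF design also chooses a set $\cS_k\subseteq\cI_k$ in every cell, and imposes
\begin{align}
\bV_i=\mathbf 0\quad (i\in\cI_k\setminus\cS_k),\qquad \bH_j^k\bV_i=\mathbf 0\quad(i,j\in\cS_k,\ i\ne j).\label{eqZF}
\end{align}
Let $u^*_{\rm ZF}$ be its optimal value. For fixed sets $\cS_k$, this is the model with intra-cell ZF and inter-cell coordinated beamforming of \cite[Section II-B]{hong}.

The {\it price of intra-cell ZF} is
\[
\Gamma(Q,M,N):=\sup\ u^*_{\rm lin}/u^*_{\rm ZF}.
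\]
The supremum runs over all $K$, $d$, user sets, channels, weights, budgets and $\sigma^2>0$ for which $u^*_{\rm lin}>0$.

\subsection{Main Result}
\begin{thm}\label{thmMain}
{\it
(a) For all $Q,M\ge1$,
\[
\Gamma(Q,M,1)\asymp\log^2(2Q).
\]
(b) Let $2\le N\le MQ$, and put
\[
\Psi:=N\left[1+\log\frac{MQ}{N}+\log_+^2\frac QN\right].
\]
If $M\ge N$ or $M=1$, then $\Gamma(Q,M,N)\asymp\Psi$. In the remaining cases,
\[
\Psi\lesssim\Gamma(Q,M,N)\lesssim\Psi+N\log^2(1+\log Q).
\]
All the lower bounds hold with one cell and unit weights, for every admissible $d$.}
\end{thm}

The theorem extends to concave utilities if a scheduler may alternate between ZF precoders.

\begin{coro}
{\it Let $(R_i)$ be the rates of a precoder that is feasible for \eqref{eqPower}. Time sharing among precoders that each satisfy \eqref{eqPower} and \eqref{eqZF} can give every user $i$ an average rate of at least $R_i/\Gamma$. It therefore attains at least $\Gamma^{-1}\sum_if_i(R_i)$ for all concave nondecreasing utilities with $f_i(0)=0$.}
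\end{coro}

Indeed, the ZF rate vectors form a compact set. If no point of its convex hull dominated $(R_i/\Gamma)$, some nonnegative weight vector would separate them strictly. A slight perturbation makes the weights positive and contradicts the definition of $\Gamma$. The second claim follows from $f_i(R/\Gamma)\ge f_i(R)/\Gamma$.

\section{A Restricted Invertibility Approach}\label{secSel}

We proceed in three steps. We first reduce the network to a collection of scalar streams in one cell. We then show that each eigenvalue of a certain matrix yields a ZF precoder. Finally, we bound the original weighted sum rate in terms of these eigenvalues.

\subsection{Decomposition Across the Cells}
Fix a feasible precoder $\bhV$, and let $\bSig_k=\sum_{i\in\cI_k}\bhV_i\bhV_i^H$. Consider one cell $k$. Abbreviate $\bH_i=\bH_i^k$ and $\bar P^q=\bar P^q_k$, and put
\[
\bZ_i=\sigma^2\bI+\sum_{\ell\ne k}\bH_i^\ell\bSig_\ell(\bH_i^\ell)^H,\qquad i\in\cI_k.
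\]

A {\it stream system} is a finite set $\cA$ of streams. Each stream $a$ has an owner $i(a)\in\cI_k$, a beam $\bv_a\in\mathbb C^{MQ}$ and a receiver $\bu_a\in\mathbb C^N$. We write
\[
\bV=[\bv_a]_{a\in\cA},\quad \bh_a=\bu_a^H\bH_{i(a)},\quad \nu_a=\bu_a^H\bZ_{i(a)}\bu_a,\quad w_a=w_{i(a)},
\]
and require $\bh_a\bv_a\ne0$. Define
\[
\gamma_a=\frac{|\bh_a\bv_a|^2}{\nu_a+\sum_{b\ne a}|\bh_a\bv_b|^2},\qquad\theta_a=\frac{\gamma_a}{1+\gamma_a},\qquad\Theta(\cB)=\sum_{a\in\cB}w_a\log(1+\gamma_a)\quad(\cB\subseteq\cA).
\]
Here $\gamma_a$ is the signal-to-interference-plus-noise ratio (SINR) of stream $a$.

A {\it ZF selection} is a possibly empty set $\cS\subseteq\cA$ with new beams $\bX=[\bx_a]_{a\in\cS}$, such that $\bh_a\bx_a\ne0$ for $a\in\cS$ and $\bH_{i(b)}\bx_a=\mathbf0$ for distinct $a,b\in\cS$. These conditions force the owners to be distinct. A ZF selection therefore satisfies \eqref{eqZF}, with one stream per served user. Its value is
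\[
\val(\bX)=\sum_{a\in\cS}w_a\log\left(1+|\bh_a\bx_a|^2/\nu_a\right).
\]
Neither $\gamma_a$ nor $\val$ depends on the scaling of $\bu_a$. For any given stream system we may thus assume
\begin{align}
\nu_a+\|\bh_a\bV\|^2=1,\qquad\text{so that}\qquad|\bh_a\bv_a|^2=\theta_a.\label{eqNorm}
\end{align}

The precoder $\bhV$ induces a stream system as follows. Let $\bC_i=\bZ_i+\bH_i\bSig_k\bH_i^H$. Multiply $\bhV_i$ on the right by a unitary matrix so that the mean square error matrix $\bE_i=\bI-\bhV_i^H\bH_i^H\bC_i^{-1}\bH_i\bhV_i$ is diagonal. Take the columns of $\bhV_i$ as beams, with receivers $\bu_a=\bC_i^{-1}\bH_i\bv_a$. Then $1+\gamma_a=1/\bE_i[a,a]$, and $R_i=-\log|\bE_i|$. Columns with $\bH_i\bv_a=\mathbf0$ carry no rate. We delete them, which can only raise the other SINRs. The resulting system meets the power budgets and satisfies
\begin{align}
\bV\bV^H\preceq\bSig_k,\qquad\Theta(\cA)\ge\sum_{i\in\cI_k}w_iR_i(\bhV).\label{eqInduced}
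\end{align}

Call a random ZF selection $\bX$ {\it admissible} if it takes finitely many values, always meets the power budgets, and has $\E[\bX\bX^H]\preceq\bV\bV^H$.

\begin{lemma}\label{lemDec}
{\it Suppose that the induced stream system of every cell has an admissible $\bX$ with $\E\,\val(\bX)\ge\Theta(\cA)/\alpha$. Then $u^*_{\rm ZF}\ge\alpha^{-1}\sum_iw_iR_i(\bhV)$.}
\end{lemma}

The proof is in Appendix \ref{appDec}. The conclusion concerns one fixed precoder, and the randomness serves only to prove that it exists.

\subsection{Selecting Users from One Eigenvalue}
The next lemma is the key step. Restricted invertibility selects well-conditioned vectors from a family. Here each selected vector also comes with a subspace that all the other beams must avoid.

\begin{lemma}\label{lemKey}
{\it Let $\bg_a$ be finitely many row vectors of the same length. For each $a$, let $\bF_a$ be a matrix of rank at most $N$ whose row space contains $\bg_a$. Let $(p_a)$ be a probability vector, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_ap_a\bg_a^H\bg_a$. For each $m$ with $\lambda_m>0$, there are a set $\cS$ and a matrix $\bT=[\bt_a]_{a\in\cS}$ such that
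\[
|\cS|\ge\frac1{32}\max\left\{1,\frac mN\right\},\qquad\|\bT\|\le1,\qquad|\bg_a\bt_a|^2=\frac{m\lambda_m}{16}\quad(a\in\cS),
\]
and $\bF_b\bt_a=\mathbf0$ for all distinct $a,b\in\cS$.}
\end{lemma}

The proof is in Appendix \ref{appKey}. We apply the lemma with $\bF_a=\bH_{i(a)}\bV$ and with $\bg_a$ a multiple of $\bh_a\bV$. Then $\bX=\bV\bT$ is a ZF selection, and $\bX\bX^H\preceq\bV\bV^H$.

To estimate its value, assume \eqref{eqNorm} and put $\omega_a=-w_a\log(1-\theta_a)/\theta_a$, so that $\Theta(\cB)=\sum_{a\in\cB}\omega_a\theta_a$. Both $z=|\bh_a\bV\bt_a|^2$ and $\theta_a$ lie in $[0,1-\nu_a]$. The logarithm is concave and $-\log(1-x)/x$ is increasing, so
\[
\log\left(1+\frac z{\nu_a}\right)\ge z\,\frac{-\log\nu_a}{1-\nu_a}\ge z\,\frac{-\log(1-\theta_a)}{\theta_a}.
\]
Consequently, at every SNR,
\begin{align}
\val(\bV\bT)\ge\sum_{a\in\cS}\omega_a|\bh_a\bV\bt_a|^2.\label{eqLinear}
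\end{align}

\subsection{Summing over the Spectrum}
\begin{prop}\label{propRank}
{\it A stream system whose beam matrix has rank at most $r$ has a ZF selection with $\bX\bX^H\preceq\bV\bV^H$ and
\[
\Theta(\cA)\le512\,N\left(2+\log_+\frac rN\right)^2\val(\bX).
\]}
\end{prop}

\begin{IEEEproof}
Let $\Theta=\Theta(\cA)>0$, $\bg_a=\sqrt{\omega_a}\,\bh_a\bV$ and $p_a=\omega_a\theta_a/\Theta$. Let $\bG$ be the square matrix with rows $\sqrt{p_a}\,\bg_a$. Its singular values are the numbers $\sqrt{\lambda_m}$ of Lemma \ref{lemKey}, and at most $r$ of them are nonzero. Their sum is at least the sum of the moduli of the diagonal entries. Hence
\begin{align}
\sum_m\sqrt{\lambda_m}\ge\sum_a\sqrt{p_a\omega_a\theta_a}=\sqrt\Theta.\label{eqNuclear}
\end{align}
Apply Lemma \ref{lemKey} for every $m$ with $\lambda_m>0$, and let $\bX$ be the best of the resulting selections. By \eqref{eqLinear}, $512\,\val(\bX)\ge\max\{1,m/N\}\,m\lambda_m$ for all $m$. Substituting into \eqref{eqNuclear} gives
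\[
\sqrt\Theta\le\sqrt{512\,\val(\bX)}\,\Bigg(\sum_{m\le N}\frac1{\sqrt m}+\sum_{N<m\le r}\frac{\sqrt N}m\Bigg)\le\sqrt{512\,N\,\val(\bX)}\,\Big(2+\log_+\frac rN\Big).
\]
\end{IEEEproof}

One logarithm can be saved for streams whose SINR is bounded below.

\begin{prop}\label{propStrong}
{\it In the setting of Proposition \ref{propRank}, let $\cB=\{a:\gamma_a\ge1/20\}$. There is a ZF selection with $\bX\bX^H\preceq\bV\bV^H$ and
\[
\Theta(\cB)\lesssim N\left(1+\log_+\frac rN\right)\val(\bX).
\]}
\end{prop}

\begin{IEEEproof}
On $\cB$ we have $\theta_a\ge\theta_0:=1/21$. Number the streams of $\cB$ so that $\omega_1\ge\omega_2\ge\cdots$, and fix $j\le|\cB|$. Take $\bg_a=\bh_a\bV$ and $p_a=1/j$ for $a\le j$. By \eqref{eqNorm}, $\sum_l\lambda_l\le1$. As in \eqref{eqNuclear}, $\sum_l\sqrt{\lambda_l}\ge\sqrt{j\theta_0}$, and this sum has at most $j$ nonzero terms.

Let $m=\lceil j\theta_0/4\rceil$. By the Cauchy--Schwarz inequality, the first $m-1$ terms contribute at most $\sqrt{m-1}\le\frac12\sqrt{j\theta_0}$. Therefore $j\sqrt{\lambda_m}\ge\frac12\sqrt{j\theta_0}$, which gives $m\lambda_m\ge\theta_0^2/16$. In particular $m\le r$, and the choice $j=|\cB|$ shows that $|\cB|\le84r$.

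Apply Lemma \ref{lemKey} for each $j$, and let $\bX$ be the best selection. By \eqref{eqLinear}, $\omega_j\lesssim\min\{1,N/j\}\,\val(\bX)$ for all $j\le|\cB|$. Sum over $j$ and use $\Theta(\cB)\le\sum_j\omega_j$.
\end{IEEEproof}

\begin{remark}\label{remCov}
Proposition \ref{propRank} with $r=MQ$, together with Lemma \ref{lemDec}, gives
\[
\Gamma(Q,M,N)\le512\,N\big(2+\log_+(MQ/N)\big)^2.
\]
For $M=1$ this is the upper bound of Theorem \ref{thmMain}. The construction does not increase the transmit covariance of any cell. The same bound therefore holds under any family of constraints $\Tr[\bA\bSig_k]\le c$ with $\bA\succeq0$, such as limits on the interference caused to another tier.\hfill$\square$
\end{remark}

\section{Sharper Bounds for Per-BS Power Constraints}\label{secBS}

When $M$ is large, domination of the whole covariance asks for much more than the $Q$ budgets do. In this section we keep the budgets in every realization, but dominate the covariance only on average. We work with the induced stream system of one cell, normalized as in \eqref{eqNorm}.

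\subsection{Thinning the Streams}
Let $\beta=1+\log Q$ and $\rho_a=\max_q\|\bv_a^q\|^2/\bar P^q$. The budgets give $\sum_a\rho_a\le Q$. Split the streams and assign them sampling rates as follows:
\begin{align*}
\cA_1&=\{a:\theta_a<\beta\rho_a\},&\pi_a&=\min\{1,\beta\rho_a\}\quad(a\in\cA_1),\\
\cA_2&=\{a:\theta_a\ge\beta\rho_a\},&\pi_a&=\theta_a\quad(a\in\cA_2).
\end{align*}
Sampling will leave few streams of $\cA_1$, and will give most survivors of $\cA_2$ an SINR that is bounded below. In both cases $\pi_a\ge\theta_a$, so for every $D\ge1$,
\begin{align}
\pi_a\log\left(1+\frac{\gamma_a}{D\pi_a}\right)\ge\frac{\theta_a}D\log(2+\gamma_a)\ge\frac1{3D}\log(1+\gamma_a).\label{eqScalar}
\end{align}
The first step uses concavity and the monotonicity of $\pi\log(1+x/\pi)$ in $\pi$. For the second, use $\theta_a\ge1/2$ when $\gamma_a\ge1$, and $\theta_a\log2\ge\gamma_a/3$ when $\gamma_a\le1$.

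Let $(\cB,\epsilon)$ be either $(\cA_1,1)$, or $(\cA_2,\epsilon)$ with $0<\epsilon\le1$. For $a\in\cB$ draw independent Bernoulli variables $\xi_a$ with means $\epsilon\pi_a$. Set $\btv_a=\xi_a\bv_a/\sqrt{\pi_a}$ and $\btV=[\btv_a]_{a\in\cB}$. Define
\[
L(\bX)=\max_q\frac{\|\bX^q\|_F^2}{\bar P^q},\qquad\kappa=\max\{1,L(\btV)\},\qquad\Lambda_a=\sum_{b\in\cB\setminus\{a\}}|\bh_a\btv_b|^2 .
\]
We write $\E_a$ for expectation conditional on $\xi_a=1$.

\begin{lemma}\label{lemThin}
{\it We have $\E[\btV\btV^H]\preceq\bV\bV^H$. For every $a\in\cB$, we have $\E_a\kappa\le5$ and $\E_a\Lambda_a\le\epsilon(1-\theta_a-\nu_a)$.}
\end{lemma}

The proof is in Appendix \ref{appThin}.

\begin{prop}\label{propThin}
{\it There are admissible $\bX_1$ and $\bX_2$ with
\begin{align}
\Theta(\cA_1)&\lesssim N\left(1+\log_+\frac{\beta Q}N\right)^2\E\,\val(\bX_1),\label{eqA1}\\
\Theta(\cA_2)&\lesssim N\left(1+\log_+\frac{MQ}N\right)\E\,\val(\bX_2).\label{eqA2}
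\end{align}}
\end{prop}

\begin{IEEEproof}
Take $\epsilon=1$. The streams with $\xi_a=1$, with beams $\btv_a/\sqrt\kappa$, form a stream system that meets the budgets. Its SINRs are
\[
\gamma_a'=\frac{\theta_a/\pi_a}{\kappa\nu_a+\Lambda_a}.
\]
By Lemma \ref{lemThin}, the denominator has conditional mean at most $5(1-\theta_a)$. Markov's inequality shows that, given $\xi_a=1$, the event
\begin{align}
\gamma'_a\ge\gamma_a/(20\pi_a)\label{eqGood}
\end{align}
has probability at least $3/4$.

Let $\cB=\cA_1$, and let $n'$ be the number of surviving streams. Then $\E_an'\le1+\beta Q\le2\beta Q$. Given $\xi_a=1$, the events \eqref{eqGood} and $n'\le8\beta Q$ hold together with probability at least $1/2$. By \eqref{eqScalar},
\[
\E\Big[\mathbf 1\{n'\le8\beta Q\}\sum_{a:\,\xi_a=1}w_a\log(1+\gamma'_a)\Big]\ge\frac{\Theta(\cA_1)}{120}.
\]
If $n'\le8\beta Q$, obtain $\bX_1$ by applying Proposition \ref{propRank} to the surviving system. Otherwise select nothing. This gives \eqref{eqA1}.

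Let $\cB=\cA_2$. Now \eqref{eqGood} reads $\gamma'_a\ge(1+\gamma_a)/20$. By \eqref{eqScalar}, the survivors with $\gamma_a'\ge1/20$ have an expected weighted sum rate of at least $\Theta(\cA_2)/80$. Obtain $\bX_2$ from Proposition \ref{propStrong} with $r=MQ$. This gives \eqref{eqA2}.

Both selections satisfy $\bX\bX^H\preceq\btV\btV^H/\kappa$, so they are admissible.
\end{IEEEproof}

Suppose that $2\le N\le MQ$. One of $\cA_1$ and $\cA_2$ carries at least half of $\Theta(\cA)$. Moreover, $\log_+(\beta Q/N)\le\log_+(Q/N)+\log\beta$. Proposition \ref{propThin} and Lemma \ref{lemDec} therefore give
\[
\Gamma(Q,M,N)\lesssim\Psi+N\log^2\beta .
\]
If $M\ge N$, then $\log^2\beta\lesssim\beta\le1+\log(MQ/N)$, and the last term is absorbed in $\Psi$. Together with Remark \ref{remCov}, this proves the upper bounds in Theorem \ref{thmMain}(b).

\subsection{Single-Antenna Users}
For $N=1$, the dependence on $M$ in \eqref{eqA2} can be removed.

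\begin{prop}\label{propOne}
{\it If $N=1$, there is an admissible $\bX$ with $\Theta(\cA_2)\lesssim\log^2(2Q)\,\E\,\val(\bX)$.}
\end{prop}

We construct $\bX$ by Gaussian elimination with random signs. Put
\[
p=2\log_2(2Q),\qquad\eta=\frac1{4p^2},\qquad\epsilon=\frac\eta{128},
\]
and number $\cA_2$ as $\{1,\dots,n\}$.

{\bf Step 1}: Draw $\btV$ with parameters $(\cA_2,\epsilon)$, and set $\bV(0)=\btV$. Independently, draw independent uniform signs $\zeta_1,\dots,\zeta_n\in\{-1,1\}$.

{\bf Step 2}: For $a=1,\dots,n$, compute $c_b=\bh_a\bv_b(a-1)$ for all $b$, and test whether
\begin{align}
c_a\ne0\quad\text{and}\quad\sum_{b\ne a}|c_b|^2\le\eta|c_a|^2.\label{eqTest}
\end{align}
If the test fails, set $\bV(a)=\bV(a-1)$. If it succeeds, keep column $a$ and set
\[
\bv_b(a)=\bv_b(a-1)-\zeta_a\frac{c_b}{c_a}\bv_a(a-1),\qquad b\ne a.
\]
Put $a$ in $\cS$ if the test succeeds and $\zeta_a=1$.

{\bf Step 3}: Let $\kappa'=\max\{4,L(\bV(n))\}$, and output $\bx_a=\bv_a(n)/\sqrt{\kappa'}$ for $a\in\cS$.

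An update with $\zeta_a=-1$ does not help stream $a$. Its purpose is to make $\bV(t)$ a martingale, which yields the following estimate.

\begin{lemma}\label{lemMart}
{\it Condition on $\btV$. For every matrix $\bB$ with $MQ$ columns, every $t\le n$ and every $s\in[2,p]$,
\[
\Big(\E\,\|\bB(\bV(t)-\bV(0))\|_F^s\Big)^{1/s}\le\Big(\sum_{b\le t}\|\bB\btv_b\|^2\Big)^{1/2}.
\]}
\end{lemma}

The proof is in Appendix \ref{appMart}.

\begin{IEEEproof}[Proof of Proposition \ref{propOne}]
If $a\in\cS$, then $\bh_a\bv_b(a)=0$ for all $b\ne a$. Later steps only add multiples of columns other than $a$, so the row $\bh_a\bV(t)$ does not change again. Since $N=1$, the row $\bh_a$ is a nonzero multiple of $\bH_{i(a)}$. Thus $\bX$ is a ZF selection, and Step 3 enforces the budgets.

Lemma \ref{lemMart}, with $s=2$ and an arbitrary row $\bB$, gives $\E[\bV(n)\bV(n)^H\,|\,\btV]\preceq4\btV\btV^H$. Since $\kappa'\ge4$, the selection is admissible.

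Next take $s=p$, and let $\bB$ select the rows of BS $q$. The conditional $L^p$ norm of $\|\bV^q(n)\|_F/\sqrt{\bar P^q}$ is then at most $2\sqrt\kappa$. Bounding the maximum over $q$ by the sum of $p$-th powers gives
\[
\E[L(\bV(n))\,|\,\btV]\le Q^{2/p}\cdot4\kappa\le8\kappa.
\]
Hence $\E_a\kappa'\le44$ by Lemma \ref{lemThin}.

Condition now on $\xi_a=1$, so that $|\bh_a\btv_a|=1$. Let $\boldsymbol\Delta=\bh_a\bV(a-1)-(\bh_a\btv_a)\be_a^T$. Lemma \ref{lemMart} with $\bB=\bh_a$, $t=a-1$ and $s=2$ gives
\[
\E_a\|\boldsymbol\Delta\|^2\le2\,\E_a\|\bh_a(\bV(a-1)-\bV(0))\|^2+2\,\E_a\Lambda_a\le4\,\E_a\Lambda_a\le4\epsilon.
\]
The events $\|\boldsymbol\Delta\|^2\le\eta/4$, $\kappa'\le352$ and $\zeta_a=1$ fail with probabilities at most $1/8$, $1/8$ and $1/2$. All three therefore hold with probability at least $1/4$. In that case $|c_a|\ge1/2$, the test \eqref{eqTest} succeeds, and $a\in\cS$. As $\nu_a\le1-\theta_a$,
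\[
\frac{|\bh_a\bx_a|^2}{\nu_a}\ge\frac1{1408\,\nu_a}\ge\frac{\gamma_a}{1408\,\theta_a}.
\]
The event $\xi_a=1$ has probability $\epsilon\theta_a$, so \eqref{eqScalar} gives $\E\,\val(\bX)\gtrsim\epsilon\,\Theta(\cA_2)$. Finally, $1/\epsilon\asymp\log^2(2Q)$.
\end{IEEEproof}

Proposition \ref{propOne}, inequality \eqref{eqA1} and Lemma \ref{lemDec} prove the upper bound in Theorem \ref{thmMain}(a).

\section{Worst-Case Networks}\label{secLow}

All the networks in this section have one cell, unit weights and $\sigma^2=1$. We write $\bh_i$ for the first row of the channel of user $i$.

\subsection{A Multi-Tier Cell with Single-Antenna Users}\label{subTree}
Let $J=\lfloor\log_2(Q+1)\rfloor$. Place $2^J$ users at the leaves of a complete binary tree of depth $J$, and place BSs at its $2^J-1$ internal nodes. Label the BSs so that those at depth $\ell$ have $2^\ell\le q<2^{\ell+1}$. Each has budget $1$ and one antenna in use. All other antennas and BSs have zero channels.

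Let $\chi_{qi}$ be $1$ or $-1$ if leaf $i$ lies in the left or right subtree of $q$, respectively, and $0$ otherwise. For $q$ at depth $\ell$, define
\begin{align}
\bh_i[q]=2^{-\ell/2}\chi_{qi},\qquad\bv_i[q]=2^{(\ell-J)/2}\chi_{qi}.\label{eqTree}
\end{align}
Each tier thus has twice as many BSs as the tier above, and each of them covers half as many users with half the power gain.

The rows of $\bV=[\bv_i]$ are orthonormal Haar vectors. Hence the budgets are met, and $\|\bh_i\bV\|^2=\|\bh_i\|^2<2$. The $J$ tiers add coherently, so $\bh_i\bv_i=J2^{-J/2}$. The inequality $\log(1+\gamma)\ge\gamma/(1+\gamma)$ now gives
\begin{align}
u^*_{\rm lin}\ge2^J\cdot\frac{J^22^{-J}}3=\frac{J^2}3.\label{eqTreeLin}
\end{align}

Consider any feasible ZF beams $\{\bx_i\}_{i\in\cS}$. Their entries have modulus at most $1$. Suppose that $|\cS|\ge2$. For $i\in\cS$, choose $j\in\cS\setminus\{i\}$ whose last common ancestor with $i$ has the greatest depth $m_i$. The rows $\bh_i$ and $\bh_j$ agree at all depths less than $m_i$. Therefore
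\[
|\bh_i\bx_i|^2=|(\bh_i-\bh_j)\bx_i|^2\le\Big(2\sum_{\ell\ge m_i}2^{-\ell/2}\Big)^2\le47\cdot2^{-m_i}.
\]
The subtree rooted at depth $m_i+1$ that contains $i$ contains no other served user. These subtrees are disjoint, so $\sum_{i\in\cS}2^{-m_i-1}\le1$. The sum rate is thus at most $94$. If $|\cS|=1$, it is at most $(\sum_{\ell\ge0}2^{-\ell/2})^2<12$. We conclude that
\[
\Gamma(Q,M,1)\ge J^2/282\gtrsim\log^2(2Q),
\]
which completes the proof of Theorem \ref{thmMain}(a).

\subsection{Multi-Antenna Users}
The constraints \eqref{eqZF} apply to every receive antenna, however weak it is. Weak antennas can therefore be used to silence the transmit antennas in any prescribed order.

\begin{lemma}\label{lemBlock}
{\it Let $N\ge2$. Label some of the transmit antennas $1,\dots,n$, and let the rows $\bh_i$ be supported on them. Let $U$ be the maximum of $\sum_{i\in\cS}\log(1+\|\bh_i\bV_i\|^2)$ over all sets $\cS$ and all precoders that meet the budgets and, if $|\cS|\ge2$, send nothing from the antennas with labels less than $N|\cS|/2$. For every $\delta>0$ there are $N$-row channels with first rows $\bh_i$ for which $u^*_{\rm ZF}\le U+\delta$.}
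\end{lemma}

The proof is in Appendix \ref{appBlock}. Adding receive antennas cannot decrease $u^*_{\rm lin}$. We apply the lemma twice.

{\it Parallel links.} Let $n=MQ\ge N$, give each BS the budget $M$, and take $n$ users with
\[
\bh_i=e^{\tau\alpha_i/2}\be_i^T,\qquad\alpha_i=1/\max\{i,N\},\qquad\tau>0.
\]
The beams $\bv_i=\be_i$ give
\[
u^*_{\rm lin}\ge\tau\sum_i\alpha_i\ge\tau\Big(1+\log\frac{n+1}{N+1}\Big)\ge\frac\tau2\Big(1+\log\frac nN\Big).
\]
In the problem defining $U$, every user with a positive rate has $\alpha_i\le2/(N|\cS|)$. Its rate is at most $\tau\alpha_i+\log(1+M)$. Hence $U\le2\tau/N+n\log(1+M)$. Letting $\delta\to0$ and then $\tau\to\infty$, we obtain
\begin{align}
\Gamma(Q,M,N)\ge\frac N4\Big(1+\log\frac{MQ}N\Big).\label{eqLow1}
\end{align}

{\it The multi-tier cell.} Let $Q\ge4N$ and $J_0=\lfloor\log_2N\rfloor$. Use \eqref{eqTree}, but set $\bh_i[q]=0$ at depths less than $J_0$. As in \eqref{eqTreeLin}, $u^*_{\rm lin}\ge(J-J_0)^2/3$.

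In the problem defining $U$, only BSs with $q\ge N|\cS|/2$ contribute. This is also true when $|\cS|=1$, because $2^{J_0}>N/2$. The depth $\ell$ of such a BS satisfies $2^\ell>N|\cS|/4$. Each row of $\bV_i$ has norm at most $1$, so
\[
\|\bh_i\bV_i\|^2\le\Big(\sum_{\ell:\,2^\ell>N|\cS|/4}2^{-\ell/2}\Big)^2\le\frac{47}{N|\cS|}.
\]
Thus $U\le47/N$. Since $J-J_0\ge\log_2(Q/N)-1\ge\frac12\log_2(Q/N)$,
\begin{align}
\Gamma(Q,M,N)\ge\frac{N(J-J_0)^2}{141}\gtrsim N\log^2\frac QN.\label{eqLow2}
\end{align}
For $Q<4N$ the term $\log_+^2(Q/N)$ is bounded, and \eqref{eqLow1} suffices. Hence $\Gamma\gtrsim\Psi$ for all $2\le N\le MQ$, and Theorem \ref{thmMain} is proved.

\begin{remark}
In the cases where Theorem \ref{thmMain} is tight, inter-cell interference changes the worst-case price by at most a constant factor. This is consistent with the experiments of \cite{hong}, which do not optimize the set of served users. Without user selection there is no finite bound, since two users with identical channels both receive zero rate. Our constants have not been optimized, and the theorem is not meant to predict the loss in cells of the size simulated there.\hfill$\square$
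\end{remark}

\section{Conclusion}
We have determined, up to absolute constants, the worst-case ratio between general linear precoding and intra-cell ZF with optimal user selection, for the weighted sum rate under per-BS budgets with $M\ge N$. The loss has two sources. Separate budgets prevent ZF from combining many tiers coherently, which produces a squared logarithm in the number of BSs. Nulling weak receive antennas produces a factor $N$ and a logarithm in the number of transmit antennas. For $1<M<N\le MQ$ our bounds differ by the additive term $N\log^2(1+\log Q)$, and we do not know whether it is needed.

\appendix

\subsection{Proof of Lemma \ref{lemDec}}\label{appDec}
Draw the selections of the cells independently, and condition on the selection of cell $k$. Let $a$ be a selected stream, with owner $i$. This user receives no intra-cell interference. By admissibility and \eqref{eqInduced}, its interference-plus-noise covariance $\bY_i$ has conditional mean at most $\bZ_i$. The Cauchy--Schwarz inequality gives
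\[
R_i=\log\left(1+\bx_a^H\bH_i^H\bY_i^{-1}\bH_i\bx_a\right)\ge\log\left(1+\frac{|\bh_a\bx_a|^2}{\bu_a^H\bY_i\bu_a}\right).
\]
The right side is convex and decreasing in $\bu_a^H\bY_i\bu_a$, whose conditional mean is at most $\nu_a$. By Jensen's inequality, the expected weighted sum rate of cell $k$ is at least $\E\,\val(\bX)$. Sum over the cells and use \eqref{eqInduced}. Every realization satisfies \eqref{eqPower} and \eqref{eqZF}, and some realization attains at least the expectation.

\subsection{Proof of Lemma \ref{lemKey}}\label{appKey}
We first record a known form of restricted invertibility; see \cite{bt,ny,ravi} for results of this kind. For completeness we prove it over $\mathbb C$, using the barrier method of \cite{ss}.

{\it Claim. Let $\bA\succ0$ have size $n$, and let $\varphi=\Tr[\bA^{-1}]$. There is a set $\cS$ with $|\cS|=\lceil n/2\rceil$ and $\bA_\cS\succeq\frac n{4\varphi}\bI$.}

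Put $\delta=1/(2\varphi)$. We maintain a set $\cS$ and a number $b$ such that
\begin{align}
\bA_\cS\succ b\bI,\qquad\Tr[(\bA_\cS-b\bI)^{-1}]\le\varphi,\label{eqBarrier}
\end{align}
starting from the full set and $b=0$. These conditions imply $\bA_\cS\succeq(b+2\delta)\bI$. Let $\bD_0=(\bA_\cS-b\bI)^{-1}$ and $\bD=(\bA_\cS-(b+\delta)\bI)^{-1}$. Then $\bD_0\preceq\bD\preceq2\bD_0$, so $\Tr[\bD]\le1/\delta$ and
\[
\Tr[\bD]-\Tr[\bD_0]=\delta\,\Tr[\bD\bD_0]\le\frac{\Tr[\bD^2]}{\Tr[\bD]}\le\max_j\frac{(\bD^2)[j,j]}{\bD[j,j]}.
\]
By the Schur complement formula, deleting index $j$ from $\bD^{-1}$ lowers the trace of its inverse by $(\bD^2)[j,j]/\bD[j,j]$. Deleting a maximizing index therefore preserves \eqref{eqBarrier} with $b+\delta$ in place of $b$. After $\lfloor n/2\rfloor$ deletions, the smallest eigenvalue is at least $(\lfloor n/2\rfloor+2)\delta\ge n/(4\varphi)$. This proves the claim.

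{\it Whitening.} Let $\bB$ have as its columns the first $m$ orthonormal eigenvectors of $\sum_ap_a\bg_a^H\bg_a$, with the $j$-th multiplied by $\sqrt{\lambda_m/\lambda_j}$. Then $\|\bB\|\le1$. Put
\[
\by_a=\bg_a\bB/\sqrt{m\lambda_m},\qquad\bF'_a=\bF_a\bB.
\]
The row space of $\bF_a'$ contains $\by_a$, and $\sum_ap_a\by_a^H\by_a=\bI_m/m$. The numbers $p_a\|\by_a\|^2$ sum to $1$, and the indices with $\|\by_a\|^2<1/2$ contribute at most $1/2$. Let $\mu$ be the distribution proportional to $p_a\|\by_a\|^2$ on the remaining indices. The unit rows $\bz_a=\by_a/\|\by_a\|$ then satisfy $\sum_a\mu_a\bz_a^H\bz_a\preceq(2/m)\bI_m$.

{\it Sampling.} Draw $s=\lceil m/(8N)\rceil$ independent indices $a_1,\dots,a_s$ from $\mu$. Let $\bP_j$ be the orthogonal projection onto the span of the columns of all $(\bF'_{a_l})^H$ with $l\ne j$. It is independent of $a_j$ and has rank at most $(s-1)N\le m/8$. Hence $\E\|\bz_{a_j}\bP_j\|^2\le1/4$.

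By Markov's inequality, each $j$ satisfies $\|\bz_{a_j}\bP_j\|^2\le1/2$ with probability at least $1/2$. Fix an outcome in which at least $s/2$ values of $j$ do so, and let $\cS_0$ be the set of their indices. These indices are distinct, since a repeated index has $\bz_{a_j}\bP_j=\bz_{a_j}$. For $a=a_j\in\cS_0$ we have $\|\by_a(\bI-\bP_j)\|^2\ge1/4$. Thus the vectors $\bt_a^0=(\bI-\bP_j)\by_a^H/\|\by_a(\bI-\bP_j)\|^2$ satisfy
\begin{align}
\by_a\bt_a^0=1,\qquad\|\bt^0_a\|^2\le4,\qquad\bF_b'\bt_a^0=\mathbf0\quad(b\in\cS_0\setminus\{a\}).\label{eqDual}
\end{align}

{\it Controlling the spectral norm.} By \eqref{eqDual}, $\by_b\bt_a^0=0$ for $b\ne a$, so $\bT_0=[\bt_a^0]_{a\in\cS_0}$ has independent columns. The matrix $\bA=(\bT_0^H\bT_0)^{-1}$ has $\Tr[\bA^{-1}]\le4|\cS_0|$. The claim gives $\cS\subseteq\cS_0$ with
\[
\bA_\cS\succeq\frac1{16}\bI,\qquad|\cS|\ge\frac s4\ge\frac1{32}\max\Big\{1,\frac mN\Big\}.
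\]
Let $\bA_{:,\cS}$ consist of the columns of $\bA$ indexed by $\cS$, and set $\bT_1=\frac14\bT_0\bA_{:,\cS}\bA_\cS^{-1}$. Then $\bT_1^H\bT_1=\frac1{16}\bA_\cS^{-1}\preceq\bI$.

The rows of $\bA_{:,\cS}\bA_\cS^{-1}$ indexed by $\cS$ form the identity matrix. So column $a$ of $\bT_1$ equals $\frac14\bt_a^0$ plus a combination of the vectors $\bt_c^0$ with $c\in\cS_0\setminus\cS$. By \eqref{eqDual}, this column is annihilated by $\bF'_b$ for all $b\in\cS\setminus\{a\}$, and $\by_a$ maps it to $1/4$. The matrix $\bT=\bB\bT_1$ has all the required properties.

\subsection{Proof of Lemma \ref{lemThin}}\label{appThin}
We have $\E[\btv_b\btv_b^H]=\epsilon\bv_b\bv_b^H$, which gives the covariance bound. Together with independence and \eqref{eqNorm}, it also gives the bound on $\E_a\Lambda_a$.

Condition on $\xi_a=1$, and write
\[
\frac{\|\btV^q\|_F^2}{\bar P^q}=\sum_{b\in\cB}\frac{\xi_b\|\bv_b^q\|^2}{\pi_b\bar P^q}.
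\]
If $\epsilon\pi_b<1$, then $\pi_b\ge\beta\rho_b$ for both choices of $(\cB,\epsilon)$, so term $b$ is at most $1/\beta$. The terms with $\epsilon\pi_b=1$ sum to at most $1$. These terms and term $a$ therefore contribute at most $2$.

Let $W_q$ be the sum of the other terms. They are independent and lie in $[0,1/\beta]$, and $\E_aW_q\le1$. Since $e^y\le1+(e-1)y$ on $[0,1]$, we get $\E_ae^{\beta W_q}\le e^{(e-1)\beta}$. By Jensen's inequality,
\[
\E_a\max_qW_q\le\frac1\beta\log\left(Qe^{(e-1)\beta}\right)\le e.
\]
Hence $\E_a\kappa\le2+e<5$.

\subsection{Proof of Lemma \ref{lemMart}}\label{appMart}
Write $\|\cdot\|_{L^s}$ for the $L^s$ norm over the signs. We use Burkholder's inequality \cite{burk}: if $(f_j)$ is a martingale with values in a Hilbert space, $f_0=0$ and $s\ge2$, then
\[
\big\|\,\|f_t\|\,\big\|_{L^s}\le(s-1)\Big\|\Big(\sum_{j\le t}\|f_j-f_{j-1}\|^2\Big)^{1/2}\Big\|_{L^s}.
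\]
Put
\[
A=\Big(\sum_{b\le t}\|\bB\bv_b(b-1)\|^2\Big)^{1/2},\qquad A_0=\Big(\sum_{b\le t}\|\bB\btv_b\|^2\Big)^{1/2}.
\]
The $j$-th increment of $f_j=\bB(\bV(j)-\bV(0))$ is $\zeta_j$ times a matrix determined by the earlier signs, so $(f_j)$ is a martingale. By \eqref{eqTest}, this increment has squared Frobenius norm at most $\eta\|\bB\bv_j(j-1)\|^2$. Since $(s-1)\sqrt\eta\le1/2$,
\begin{align}
\big\|\,\|f_t\|_F\big\|_{L^s}\le\tfrac12\|A\|_{L^s}.\label{eqBurk}
\end{align}

Define a second martingale $(f'_j)$ by keeping only the columns $b>j$ of the $j$-th increment. Its increments are no larger, so it also satisfies \eqref{eqBurk}. For $b\le t$, column $b$ of $f'_t$ is $\bB(\bv_b(b-1)-\btv_b)$. Hence $A\le A_0+\|f_t'\|_F$, and so $\|A\|_{L^s}\le A_0+\frac12\|A\|_{L^s}$. This norm is finite because there are finitely many sign patterns. Thus $\|A\|_{L^s}\le2A_0$, and \eqref{eqBurk} proves the lemma.

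\subsection{Proof of Lemma \ref{lemBlock}}\label{appBlock}
Let $\mathbf f(x)$ be the row with entries $1,x,\dots,x^{n-1}$ on the labeled antennas and zeros elsewhere. Give user $i$ the additional rows $\varepsilon\,\mathbf f(\varepsilon x_{i,1}),\dots,\varepsilon\,\mathbf f(\varepsilon x_{i,N-1})$, where all the real numbers $x_{i,l}$ are distinct. It suffices to show that $\limsup_{\varepsilon\downarrow0}u^*_{\rm ZF}\le U$.

Take optimal ZF precoders along a sequence that attains this limit superior. After passing to a subsequence, the served set $\cS$ is constant and the precoders converge to some $\{\bV_i\}$ meeting the budgets. The sum rates converge to $\sum_{i\in\cS}\log(1+\|\bh_i\bV_i\|^2)$.

Suppose that $s=|\cS|\ge2$, and let $t=(N-1)(s-1)$. Along the sequence, each user's precoder is annihilated by $\mathbf f$ at $t$ distinct points. It is therefore annihilated by the divided differences of $\mathbf f$ of orders $0,\dots,t-1$ at these points. As the points tend to zero, the divided difference of order $j-1$ tends to $\mathbf f^{(j-1)}(0)/(j-1)!$. For $j\le n$, this is the unit row of antenna $j$. Hence the limit precoders send nothing from the antennas with labels at most $t$. Finally,
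\[
t+1-\frac{Ns}2=\frac{(N-2)(s-2)}2\ge0,
\]
so every label less than $Ns/2$ is at most $t$. The limit is thus feasible for the problem defining $U$. When $|\cS|\le1$ there is no further condition to check.

\begin{thebibliography}{99}
\bibitem{spencer} Q. H. Spencer, A. L. Swindlehurst, and M. Haardt, ``Zero-forcing methods for downlink spatial multiplexing in multiuser MIMO channels,'' {\it IEEE Trans. Signal Process.}, vol. 52, 2004.
\bibitem{jzhang} J. Zhang, R. Chen, J. G. Andrews, A. Ghosh, and R. W. Heath, ``Networked MIMO with clustered linear precoding,'' {\it IEEE Trans. Wireless Commun.}, vol. 8, 2009.
\bibitem{wiesel} A. Wiesel, Y. C. Eldar, and S. Shamai, ``Zero-forcing precoding and generalized inverses,'' {\it IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{rzhang} R. Zhang, ``Cooperative multi-cell block diagonalization with per-base-station power constraints,'' {\it IEEE J. Sel. Areas Commun.}, vol. 28, 2010.
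\bibitem{huh10} H. Huh, H. C. Papadopoulos, and G. Caire, ``Multiuser MISO transmitter optimization for inter-cell interference mitigation,'' arXiv:0909.1344.
\bibitem{hong} M. Hong, Q. Li, and Y.-F. Liu, ``Decomposition by successive convex approximation: A unifying approach for linear transceiver design in heterogeneous networks,'' arXiv:1210.1507.
\bibitem{yoo} T. Yoo and A. Goldsmith, ``On the optimality of multiantenna broadcast scheduling using zero-forcing beamforming,'' {\it IEEE J. Sel. Areas Commun.}, vol. 24, 2006.
\bibitem{lee} J. Lee and N. Jindal, ``High SNR analysis for MIMO broadcast channels: Dirty paper coding versus linear precoding,'' {\it IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{huh12} H. Huh, A. M. Tulino, and G. Caire, ``Network MIMO with linear zero-forcing beamforming: Large system analysis, impact of channel estimation and reduced-complexity scheduling,'' arXiv:1012.3198.
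\bibitem{bjornson} E. Bj\"ornson, M. Kountouris, M. Bengtsson, and B. Ottersten, ``Receive combining vs. multi-stream multiplexing in downlink systems with multi-antenna users,'' {\it IEEE Trans. Signal Process.}, vol. 61, 2013.
\bibitem{ng} C. T. K. Ng and H. Huang, ``Efficient linear precoding in downlink cooperative cellular networks with soft interference nulling,'' arXiv:0909.4573.
\bibitem{jindal} N. Jindal and A. Goldsmith, ``Dirty-paper coding versus TDMA for MIMO broadcast channels,'' {\it IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{bt} J. Bourgain and L. Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' {\it Israel J. Math.}, vol. 57, 1987.
\bibitem{ss} D. A. Spielman and N. Srivastava, ``An elementary proof of the restricted invertibility theorem,'' {\it Israel J. Math.}, vol. 190, 2012.
\bibitem{rt} P. Raghavan and C. D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' {\it Combinatorica}, vol. 7, 1987.
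\bibitem{ks} R. Kyng and S. Sachdeva, ``Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple,'' in {\it Proc. IEEE FOCS}, 2016.
\bibitem{ny} A. Naor and P. Youssef, ``Restricted invertibility revisited,'' in {\it A Journey Through Discrete Mathematics}, Springer, 2017.
\bibitem{ravi} M. Ravichandran, ``Principal submatrices, restricted invertibility, and a quantitative Gauss--Lucas theorem,'' {\it Int. Math. Res. Not.}, 2020.
\bibitem{burk} D. L. Burkholder, ``Sharp inequalities for martingales and stochastic integrals,'' {\it Ast\'erisque}, vol. 157--158, pp. 75--94, 1988.
\end{thebibliography}

\end{document}
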